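# A Short Proof of the Performance Guarantee of the *Neighbor* Algorithm for SIS Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Neighbor* algorithm of Péron, Bartlett, Becker, Helmstedt and Chadès manages a Susceptible-Infected-Susceptible (SIS) network of $N$ nodes. It runs $H$ steps of value iteration and ignores every transition in which more than $K$ nodes change. Its authors bounded the loss of the returned policy for discounted nonnegative rewards and $K\ge Np$, where $p$ bounds the probability that a node changes. We give a short proof of this bound, with the same assumptions and constants. The last iteration of the algorithm is Bellman's equation for the true network with a small penalty subtracted from the rewards. The returned policy is therefore exactly optimal for the penalized problem, and it only remains to bound the penalty. The proof also closes a gap in the original argument.

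## KEYWORDS

Markov decision process; SIS networks; Value iteration; Performance guarantee; Inverse optimality

## 1 INTRODUCTION

Managing a pest or a disease on a network is a sequential decision problem, naturally written as a Markov decision process (MDP). When each of $N$ nodes is either susceptible or infested, a single update of value iteration sums over $2^N$ future states. If nodes rarely change, most of these states are very unlikely. Péron et al. [7], motivated by an invasive mosquito in the Torres Strait Islands, proposed to leave them out of the sum. Their main theoretical result, Proposition 1 of [7], bounds the value lost by the resulting *Neighbor* algorithm.

In this paper, we prove that proposition in full, that is, for nonnegative rewards, a discount factor below one and $K\ge Np$. The argument consists of Hoeffding's inequality (also used in [7]), one short induction and one rewriting of Bellman's equation.

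### 1.1 The original proof

The proof in [7, Appendix A] starts with a lemma comparing the exact and truncated values of an arbitrary policy. It expands both values over trajectories, splits off the late time steps, bounds the probability that a trajectory avoids all ignored transitions up to time $t$, and compares the resulting series. The lemma is then applied to two policies in a three-term decomposition.

The middle term is dropped on the grounds that the returned policy maximizes the truncated value. This step needs repair. A finite-horizon problem generally has a time-dependent optimal policy, whereas the algorithm returns a stationary one. Appendix B gives a one-node example. We know of no other published proof of the proposition.

### 1.2 Related approaches

Three lines of earlier work bear on this problem.

First, simulation lemmas compare the values of one policy in two models [3]. Lobel and Parr [4] obtain a tight version by a calculation close to that of [7]. Rolling horizon bounds [1] control the other source of error, the finite number of iterations. The *Neighbor* algorithm makes both errors at once.

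Second, analyses of approximate value iteration track the distance from each iterate to the optimal value. The general conversion from value error to policy loss [11] costs a factor of order $1/(1-\gamma)$, where $\gamma$ is the discount factor, and this is too much here. Sidford et al. [10] avoid that factor in their sampling algorithms by keeping the iterates below the value of the current policy. Their method can be adapted to our setting. It then requires an error recursion over all iterations and a separate argument for the returned policy.

Third, a policy can be assessed from one Bellman residual, as in the bounds of MacQueen [5] and of Williams and Baird [12] (see also [9, Section 6.6]). In control theory, a receding horizon controller is similarly shown to be optimal for a modified infinite-horizon cost. This is known as the fake Riccati technique [8], or inverse optimality [6].

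We borrow this third idea. Our contribution is to observe that a single nonnegative penalty absorbs both errors of the *Neighbor* algorithm, and that the immediate bound on this penalty gives exactly the guarantee of [7].

## 2 MATERIAL AND METHODS

### 2.1 Markov decision processes

Consider a finite state space $S$, a finite action space $A$, transition probabilities $P(s'|s,a)$, rewards $0\le r(s,a)\le R_{max}$ and a discount factor $0\le\gamma<1$. The value of a policy $\pi:S\to A$ is

$$V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,\pi(s_t))\,\Big|\,s_0=s\Big],$$

and $\pi^*$ denotes an optimal policy. For $f:S\to\mathbb R$ we write

$$Pf(s,a)=\sum_{s'\in S}P(s'|s,a)f(s').$$

Inequalities between functions are pointwise. We use Bellman's optimality criterion in the following form [9, Section 6.2].

**Fact 1.** *Let $g:S\times A\to\mathbb R$ be a reward function of any sign. Suppose that $f(s)=\max_{a}[g+\gamma Pf](s,a)$ for all $s$. Then any policy that attains these maxima is optimal from every state for the reward $g$, and its value is $f$.*

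### 2.2 SIS-MDPs

In an SIS-MDP, $S=\{0,1\}^N$, and $s_i=1$ means that node $i$ is infested. Given $s$ and $a$, the nodes change independently. An infested node $i$ is cured with probability $a_i$. A susceptible node $i$ becomes infested with probability $1-\prod_{j\ne i}(1-s_jp_{ji})$, where $p_{ji}$ is the probability of transmission from $j$ to $i$. Each node thus changes with probability at most

$$p:=\max\Big(\max_{a,i}a_i,\ \max_i\Big(1-\prod_{j\ne i}(1-p_{ji})\Big)\Big).$$

The number of changes is controlled by Hoeffding's inequality [2].

**Fact 2.** *Let $X$ be a sum of $N$ independent $\{0,1\}$-valued variables, each with mean at most $p$. Then $\Pr(X\ge Np+u)\le\exp(-2u^2/N)$ for all $u>0$.*

Facts 1 and 2 are the only outside results we use. Their textbook proofs take a few lines and are recalled in Appendix A.

### 2.3 The *Neighbor* algorithm

Fix integers $H\ge1$ and $0\le K\le N$. Let $\widetilde Pf(s,a)$ be the sum defining $Pf(s,a)$, restricted to the states $s'$ that differ from $s$ in at most $K$ nodes. The probabilities are not renormalized. Algorithm 1 of [7] computes

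$$U_0=0,\qquad U_{h+1}(s)=\max_{a\in A}\,[r+\gamma\widetilde PU_h](s,a)\qquad(0\le h<H).\tag{1}$$

It returns a policy $\pi_N$ attaining the maxima in the last iteration, $h=H-1$. Ties may be broken arbitrarily.

## 3 RESULTS

**Proposition 1** (Péron et al. [7]). *In the setting of Section 2, suppose that $K\ge Np$, and let*

$$\varepsilon=\exp\Big(-2\frac{(K+1-Np)^2}{N}\Big).$$

*Then*

$$\|V_{\pi^*}-V_{\pi_N}\|_\infty\le\frac{R_{max}\gamma^H}{1-\gamma}+\frac{R_{max}\gamma\,\varepsilon}{(1-\gamma)^2}.\tag{2}$$

*Proof.* We first note that

$$0\le U_{h+1}-U_h\le\gamma^hR_{max}\qquad(0\le h<H).\tag{3}$$

For $h=0$ this holds because $U_1(s)=\max_a r(s,a)$. The weights in $\widetilde P$ are nonnegative and sum to at most one. So if (3) holds for $h$, replacing $U_h$ by $U_{h+1}$ raises every bracket in (1), and hence their maximum, by an amount in $[0,\gamma^{h+1}R_{max}]$. This proves (3) by induction. Summing it gives $0\le U_H\le R_{max}/(1-\gamma)$.

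Define the penalty $c:S\times A\to\mathbb R$ by

$$c:=\gamma PU_H-\gamma\widetilde PU_{H-1}=\gamma\widetilde P(U_H-U_{H-1})+\gamma(P-\widetilde P)U_H.\tag{4}$$

The weights in $P-\widetilde P$ are nonnegative, and their sum is the probability that at least $K+1$ nodes change. By Fact 2 with $u=K+1-Np>0$, this probability is at most $\varepsilon$. Bounding the two terms on the right of (4) gives

$$0\le c\le\eta:=\gamma^HR_{max}+\frac{\gamma\,\varepsilon R_{max}}{1-\gamma}.\tag{5}$$

By definition of $c$, we have $r+\gamma\widetilde PU_{H-1}=(r-c)+\gamma PU_H$. The last iteration of (1) therefore reads

$$U_H(s)=\max_{a\in A}\,[(r-c)+\gamma PU_H](s,a),$$

with the maximum attained at $\pi_N(s)$. By Fact 1, $\pi_N$ is optimal for the true transitions $P$ and the reward $r-c$.

Let $W_\pi$ be the value of a policy $\pi$ for this reward. By (5), the penalty lowers the value of every policy by an amount in $[0,\eta/(1-\gamma)]$. Hence

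$$V_{\pi^*}\ \ge\ V_{\pi_N}\ \ge\ W_{\pi_N}\ \ge\ W_{\pi^*}\ \ge\ V_{\pi^*}-\frac{\eta}{1-\gamma},\tag{6}$$

and $\eta/(1-\gamma)$ is the right-hand side of (2). □

The two terms of the guarantee are thus the two terms of the penalty (4), accumulated over an infinite discounted horizon. The first pays for stopping after $H$ iterations, and the second for the ignored transitions.

## 4 DISCUSSION

We have recovered the guarantee of [7] by identifying a nearby problem that the *Neighbor* algorithm solves exactly. The true and truncated transitions are compared only once, in (4). As a result, the proof needs neither the truncated policy values and multi-step survival probabilities of [7], nor a recursion for the distance between the iterates and the optimal value. The optimality used in (6) concerns an infinite-horizon problem, so the difficulty with time-dependent policies does not arise.

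Two further conclusions follow from the same lines. First, Fact 1 gives $W_{\pi_N}=U_H$, so (6) yields

$$U_H\le V_{\pi_N}\le V_{\pi^*}\le U_H+\frac{\eta}{1-\gamma}.$$

A manager can therefore read the computed values as lower bounds on the expected return of the recommended policy.

Second, the SIS structure served only to bound the ignored probability. Inequality (2) holds in any finite discounted MDP with rewards in $[0,R_{max}]$, provided that $\widetilde P$ omits, for each state and action, a fixed set of future states of total probability at most $\varepsilon$.

## A PROOFS OF THE TWO STANDARD FACTS

*Proof of Fact 1.* Along a trajectory of any policy started at $s$, the hypothesis gives

$$\mathbb E[g(s_t,a_t)]\le\mathbb E[f(s_t)]-\gamma\,\mathbb E[f(s_{t+1})],$$

with equality for a policy attaining the maxima. Multiply by $\gamma^t$ and sum over $t\ge0$. Since $f$ is bounded and $\gamma<1$, the right-hand side telescopes to $f(s)$. □

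*Proof of Fact 2.* Let $\phi(\lambda)=\log(1-p+pe^\lambda)$ for $\lambda\ge0$. Then $\phi(0)=0$, $\phi'(0)=p$ and $\phi''=\phi'(1-\phi')\le1/4$, so $\phi(\lambda)\le p\lambda+\lambda^2/8$. By Markov's inequality and independence,

$$\Pr(X\ge Np+u)\le e^{-\lambda(Np+u)+N\phi(\lambda)}\le e^{-\lambda u+N\lambda^2/8}.$$

Take $\lambda=4u/N$. □

## B THE TRUNCATED VALUE IN THE ORIGINAL PROOF

This appendix supports the remark in Section 1.1 and is not needed for Proposition 1.

The truncated value $V^N_\pi$ has two meanings in [7, Appendix A]. It is introduced as the algorithm's score $Q(\pi(s))$, which at the last iteration is $[r+\gamma\widetilde PU_{H-1}](s,\pi(s))$. In Eq. (22) there, it is expanded as the truncated $H$-step return of the stationary policy $\pi$. The following example shows that these differ. Its rewards depend on the action, as the proposition allows.

Take $N=K=1$, $H=2$ and $\gamma=1/2$. The susceptible state is absorbing, and we give it reward 37 under every action. In the infested state, an action with cure probability $q$ and reward $\rho$ has

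- two-step return $\rho+\tfrac12\big(37q+(1-q)\rho\big)$;
- score $\rho+\tfrac12\big(37q+(1-q)U_1(1)\big)$;
- exact value $2(\rho+37q)/(1+q)$.

With the four actions below, $U_1(1)=12$ and $p=1$, so $K\ge Np$.

| Action | $q$ | $\rho$ | Two-step return | Score $Q$ | Exact value |
|---|---|---|---|---|---|
| idle | 0 | 0 | 0 | 6 | 0 |
| wait | 0 | 12 | 18 | 18 | 24 |
| light | 1/2 | 7 | 18 | **19.25** | 34 |
| strong | 1 | 0 | **18.5** | 18.5 | **37** |

Thus $\pi_N$ chooses *light* and $\pi^*$ chooses *strong*.

If $V^N_\pi$ is the two-step return, the inequality $V^N_{\pi^*}\le V^N_{\pi_N}$ used after Eq. (37) of [7] fails, since $18.5>18$. If $V^N_\pi$ is the score, the inequality $V^N_\pi\le V_\pi$, asserted for every policy in Lemma 1 of [7], fails for *idle*, since $6>0$. The original argument needs this last inequality only for $\pi_N$. In that case it is true: it is the bound $U_H\le V_{\pi_N}$ of Section 4.
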